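# The Price of Consistency in Linear Arrangements of Interval Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—For the *Linear Arrangement* Problem (LAP) on an interval graph, Quilliot and Rebaine gave a lower bound based on *Max Cut*, and an upper bound given by the best ordering consistent with the interval model. We determine how far apart these bounds can be. For the *global break* objective, and in every interval model, the upper bound is at most 3/2 times the lower bound. This constant is best possible, even for comparing either bound with the optimum. For the usual total length objective we obtain a linear time 4/3-approximation on interval graphs, and show that its true ratio is at least 29/25. Finally, consistency costs nothing on every subfamily of a model if and only if the model avoids one pattern of five intervals.**

## I. Introduction

Let G = (X, E) be a simple graph with n vertices and m edges. A linear ordering σ gives each vertex x a position σ(x) in {1, …, n}. The *Linear Arrangement* Problem asks for an ordering of least *length*

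$$f(G,\sigma)=\sum_{(x,y)\in E}|\sigma(x)-\sigma(y)|.$$

Equivalently, one minimizes the *global break* f(G, σ) − m. An approximation ratio for the global break implies the same ratio for the length, but not conversely.

LAP is polynomial on trees [3] and on unit interval graphs [9]. Cohen et al. [4] proved it NP-hard on interval graphs and gave a 2-approximation for the length. This is the best published ratio that we know for this class.

Quilliot and Rebaine [7] introduced a lower bound LB, made of a triangle count and one Max Cut instance per vertex. They also solved the restriction CLAP of LAP to orderings consistent with an interval model, and noticed that this restriction may exclude the optimum. In their experiments, the mean gap is 10–15% between LB and the optimum, and 3–5% between the optimum and CLAP. A sequel with Toussaint [8] also studies the error theoretically. As we recall it (we did not have its full text at hand), its guarantee is additive, in terms of a number of forks.

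We ask for the worst case of these two gaps, and show that **both have supremum exactly 50%**. We also identify the only minimal model on which consistency has a cost.

The question has a meaning for ordered sets. When the *largest* edge length is minimized in the incomparability graph of a poset, restricting to linear extensions costs nothing, by a theorem of Fishburn, Tanenbaum and Trenk [5]. For the *sum* of the lengths, the optimum over linear extensions is the *total linear discrepancy*, computed in [2, 6]. We compare it with the unrestricted optimum in the case of interval orders.

Section II fixes notations, and Section III puts the value of CLAP in closed form. Section IV contains the main argument, which works inside one neighbourhood. Section V derives the approximation and exactness results, and Section VI gives the worst-case instances.

## II. Notations, definitions, the bound LB

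We write Γ(x) for the neighbour set of x, deg(x) for its size, and Tr(G) for the number of triangles of G. A vertex *breaks* an edge if it lies strictly between its ends in σ. The number of breaks is BG(G, σ) = f(G, σ) − m. Its minimum is denoted by LAP(G), so the least length is LAP(G) + m.

A *fork* with root x is a pair of non adjacent neighbours of x. It is *one-sided* if both lie on the same side of x in σ. An *anti-fork* with root z is an edge whose ends are distinct from z and not adjacent to z. It is *broken* if z breaks this edge. Let Fk(G, σ) count the one-sided forks and AFk(G, σ) the broken anti-forks. Counting the breaks within each triple of vertices gives the identity of [7]:

$$BG(G,\sigma)=Tr(G)+Fk(G,\sigma)+AFk(G,\sigma).\tag{E1}$$

Let V(x) be the least number of monochromatic non adjacent pairs in a 2-colouring of Γ(x). Finding V(x) is a Max Cut problem in the complement of the graph induced by Γ(x). Any ordering colours Γ(x) by "before x" and "after x", so (E1) yields the bound of [7]:

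$$LAP(G)\ \ge\ LB(G):=Tr(G)+\sum_x V(x).$$

**Interval models.** An interval graph always comes with a *model*: closed intervals [o(x), d(x)] with distinct endpoints, two of which meet exactly when the vertices are adjacent. We use the following terms.

- We write x ≪ y if d(x) < o(y).
- An ordering is *consistent* if x precedes y whenever x ≪ y.
- CLAP(G) is the least global break of a consistent ordering. It may depend on the model.
- We set l(x) = |{z : z ≪ x}| and r(x) = |{z : x ≪ z}|.
- A neighbour y of x is *buried* in x if l(y) > l(x) and r(y) > r(x).

## III. A closed formula for CLAP

For y ∈ Γ(x), let $l_x(y)$ count the z ∈ Γ(x) with z ≪ y, and let $r_x(y)$ count those with y ≪ z. A vertex z ≪ y belongs to Γ(x) unless z ≪ x, and the sets {z : z ≪ v}, v ∈ X, are nested. With the symmetric observation, this gives

$$l_x(y)=\max(0,\,l(y)-l(x)),\qquad r_x(y)=\max(0,\,r(y)-r(x)).\tag{E2}$$

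We set

$$h_x(y)=\min(l_x(y),r_x(y)),\qquad CV(x)=\sum_{y\in\Gamma(x)}h_x(y).$$

Thus y is buried in x exactly when $h_x(y)\ge1$.

Let σ-*bal* sort the vertices by increasing l − r, with ties broken by increasing left endpoint. Up to ties, this is both the ordering of that name in [7] and the net height ordering of [2, 6]. The next lemma is therefore known, and we prove it only for completeness.

**Lemma 1:** *The ordering σ-bal is consistent, and*

$$CLAP(G)=BG(G,\sigma\text{-}bal)=Tr(G)+\sum_x CV(x).$$

**Proof:** If x ≪ y, then l(x) < l(y) and r(x) > r(y), so σ-*bal* is consistent.

Let σ be any consistent ordering. The root of an anti-fork lies on the same side of both other intervals, so AFk(G, σ) = 0. A fork y ≪ z with root x is one-sided exactly when z precedes x or y follows x, and these two events exclude each other. The number of one-sided forks with root x is therefore

$$\sum_{y\in\Gamma(x)\text{ before }x}l_x(y)+\sum_{y\in\Gamma(x)\text{ after }x}r_x(y)\ \ge\ CV(x).$$

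If y precedes x in σ-*bal*, then l(y) − l(x) ≤ r(y) − r(x), so $l_x(y)\le r_x(y)$ by (E2). The reverse inequality holds if y follows x. Hence σ-*bal* achieves equality at every x, and (E1) concludes. □

**Remark:** In [7], a consistent ordering must also put x before y when o(x) < o(y) < d(x) < d(y). In that case l(x) ≤ l(y) and r(x) ≥ r(y), so σ-*bal* does so. Both definitions thus give the same value CLAP(G).

## IV. Comparing Max Cut with its consistent version

Set δ(x) = CV(x) − V(x). By Lemma 1,

$$CLAP(G)-LB(G)=\sum_x\delta(x).\tag{E3}$$

The ratio CV(x)/V(x) is unbounded (see Section VI), so triangles must pay for part of δ(x). We distribute them as follows.

- Each triangle gives 1/2 to the vertex whose value of l is strictly smaller than the other two, if there is one.
- It gives another 1/2 by the same rule applied to r.

Let t(x) be the total received by x. Then

$$\sum_x\bigl(V(x)+t(x)\bigr)\le LB(G).\tag{E4}$$

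Let Bt(x) be the number of edges whose two ends are buried in x.

Throughout this section we fix x and a colouring χ: Γ(x) → {−1, +1} that achieves V(x). We write h for $h_x$.

### A. An identity for δ(x)

List Γ(x) as $a_1,a_2,\dots$ by increasing right endpoint, and again as $b_1,b_2,\dots$ by decreasing left endpoint. Let p be the largest index with $a_p\ll b_p$, or 0 if there is none. Set

$$A=\{a_1,\dots,a_p\},\qquad B=\{b_1,\dots,b_p\},\qquad K=\Gamma(x)\setminus(A\cup B).$$

For j ≤ p we call $\{a_j,b_j\}$ the j-th *couple*. We need three facts.

1. We have a ≪ b for all a ∈ A and b ∈ B. In particular A and B are disjoint, and (E2) gives r(a) > r(x) and l(b) > l(x).
2. K is a clique, since y ≪ z in K would imply $a_{p+1}\ll b_{p+1}$.
3. For y ∈ Γ(x), the relation $a_j\ll y\ll b_j$ holds exactly when j ≤ h(y). Indeed, the members of Γ(x) to the left of y form an initial segment of the first list, and those to its right form an initial segment of the second. In particular h(y) ≤ p.

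We also define:

- $\varepsilon_j=(\chi(a_j)+\chi(b_j))/2$, and $w=\sum_{j\le p}\varepsilon_j$;
- c, the number of bichromatic edges lying inside A or inside B;
- for y ∈ K, the *gain* g(y) = h(y) − v(y), where v(y) counts the vertices of A ∪ B that have the colour of y and are not adjacent to y.

**Lemma 2:** $\displaystyle\delta(x)=\sum_{y\in K}g(y)-w^2-c.$

**Proof:** For j ≤ p we have $l_x(a_j)<j\le r_x(a_j)$. Hence $h(a_j)$ is the number of i < j with $a_i\ll a_j$, and symmetrically for $b_j$. So CV(x) equals $\sum_{y\in K}h(y)$ plus the number of non adjacent pairs inside A or inside B.

Let α and β be the numbers of vertices of colour +1 in A and in B. Since K is a clique, V(x) is the sum of:

- $\sum_{y\in K}v(y)$;
- the number of monochromatic non adjacent pairs inside A or inside B;
- the number αβ + (p − α)(p − β) of monochromatic pairs between A and B.

There are α(p − α) + β(p − β) − c bichromatic non adjacent pairs inside A or inside B. Therefore

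$$\delta(x)=\sum_{y\in K}g(y)-c+\alpha(p-\alpha)+\beta(p-\beta)-\alpha\beta-(p-\alpha)(p-\beta).$$

The last four terms add up to −(α + β − p)² = −w². □

### B. Vertices of positive gain

Let K⁺ = {y ∈ K : g(y) ≥ 1}. Its vertices are buried in x, since h(y) ≥ g(y). For y ∈ K⁺, set s(y) = max(0, g(y) − |w|). Then

$$0\le g(y)-s(y)\le |w|.\tag{E5}$$

A couple is *like* y if both its members have the colour of y. It is *unlike* y if both have the other colour.

**Lemma 3:** *Let y ∈ K⁺.*

1. *At least g(y) couples of index at most h(y) are unlike y.*
2. *We can select s(y) couples like y, all of whose members are adjacent to y.*
3. *If e(y) of the 2s(y) selected vertices are not buried in x, then c ≥ e(y)g(y).*

**Proof:** We split g(y) = h(y) − v(y) into the contributions of the couples.

*Case 1: j ≤ h(y).* Neither member of the couple is adjacent to y. It contributes 1 minus its number of members of colour χ(y), that is, $-\chi(y)\varepsilon_j$.

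*Case 2: j > h(y).* The couple contributes at most 0. It contributes at most −1 if it is like y and has a member not adjacent to y.

The only positive contributions are equal to 1 and come from unlike couples in Case 1. This proves statement 1.

Every couple contributes at most $-\chi(y)\varepsilon_j$, except the couples like y whose two members are adjacent to y. Each of these exceeds that value by 1. Their number is thus at least g(y) + χ(y)w ≥ g(y) − |w|. This proves statement 2.

A selected couple has index j > h(y). Suppose that its member $a_j$ is not buried in x. Since $r_x(a_j)\ge1$, we have $l_x(a_j)=0$, so $a_j$ is adjacent to every $a_i$ with i < j. By statement 1, at least g(y) of these vertices have the colour opposite to that of $a_j$. The same argument applies to $b_j$. Each edge found in this way has exactly one end of colour χ(y), so no edge is counted twice. This proves statement 3. □

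### C. The local inequalities

**Theorem 1:** *Every vertex x of an interval model satisfies:*

- (a) 2δ(x) ≤ V(x) + t(x);
- (b) 3δ(x) ≤ V(x) + t(x) + deg(x)/2;
- (c) δ(x) ≤ Bt(x).

**Proof:** Let k = |K⁺|. If k = 0, then δ(x) ≤ 0 by Lemma 2, and we are done. Assume k ≥ 1.

For any y\* ∈ K⁺, write g, s, e for g(y\*), s(y\*), e(y\*). These are integers with g ≥ 1 and 0 ≤ e ≤ 2s. Lemmas 2 and 3, together with (E5), give

$$\delta(x)\le\sum_{y\in K^+}g(y)-(g-s)^2-eg.\tag{E6}$$

We now weight the pairs of Γ(x). A non adjacent pair has weight 1 if it is monochromatic, and 0 otherwise. An adjacent pair {y, z} has the weight that the triangle {x, y, z} gives to x. The total weight is V(x) + t(x).

An adjacent pair of buried vertices has weight 1. By Fact 1, an adjacent pair has weight at least 1/2 if it lies inside A, lies inside B, or joins a buried vertex to A ∪ B. Consider four disjoint families of pairs.

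- The pairs inside K⁺ have total weight k(k − 1)/2.
- For each y ∈ K⁺, the pairs joining y to its selected vertices have total weight at least 2s(y) − e(y)/2.
- Take g couples unlike y\*. Their members all have the same colour. They form g² pairs between A and B, each of weight 1, and g(g − 1) other pairs, each of weight at least 1/2. The total is at least (3g² − g)/2.
- In the same way, the members of the s couples selected for y\* give at least (3s² − s)/2.

Let μ ∈ {2, 3}, and choose y\* to minimize 2s(y) − e(y)/2 − μg(y) over K⁺. Adding the four weights and using (E6), we get

$$2\bigl(V(x)+t(x)-\mu\,\delta(x)\bigr)\ge F_\mu,$$

where

$$F_\mu=k(k-1)+k(4s-e-2\mu g)+3g^2-g+3s^2-s+2\mu(g-s)^2+2\mu eg.$$

*Proof of (a).* With u = k + 2s − 2g, expansion gives

$$F_2=\bigl[u(u-1-e)+2es\bigr]+3g(g-1)+3s^2+s+2eg.$$

If u ≤ 0 or u ≥ e + 1, then u(u − 1 − e) ≥ 0. Otherwise 1 ≤ u ≤ e, and u(u − 1 − e) ≥ −e² ≥ −2es. So the bracket is nonnegative, and F₂ ≥ 0.

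*Proof of (b).* With u = k + 2s − 3g, expansion gives

$$F_3=\bigl[u(u-e)+2es\bigr]+5s^2+3eg-(k+g+s).$$

The bracket is nonnegative, since u(u − e) ≥ −e²/4 ≥ −2es. Moreover k + g + s ≤ |K| + p ≤ deg(x). Hence F₃ ≥ −deg(x).

*Proof of (c).* Counting the pairs of buried vertices in the first two families, and using 2s(y) − e(y) ≥ 0, we get

$$Bt(x)\ge\binom k2+\sum_{y\in K^+}\bigl(2s(y)-e(y)\bigr)\ge\binom k2+\sum_{y\in K^+}\Bigl(s(y)-\frac{e(y)}2\Bigr).$$

This time choose y\* to maximize g(y) − s(y) + e(y)/2, and call the maximum γ. Then

$$\gamma^2=(g-s)^2+e\,(g-s+e/4)\le(g-s)^2+eg.$$

By (E6),

$$\delta(x)-Bt(x)\le k\gamma-\gamma^2-\binom k2\le\frac{k^2}4-\binom k2\le\frac14.$$

The left side is an integer, so it is at most 0. □

## V. Approximation and exactness results

### A. The approximation ratios

**Theorem 2:** *For every interval graph G and every model of G,*

$$LB(G)\le LAP(G)\le CLAP(G)\le\tfrac32\,LB(G),$$

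*and*

$$f(G,\sigma\text{-}bal)\le\tfrac43\,\bigl(LB(G)+m\bigr)\le\tfrac43\,\min_\sigma f(G,\sigma).$$

**Proof:** Sum (a) and (b) of Theorem 1 over all vertices. By (E3) and (E4),

$$2\,(CLAP(G)-LB(G))\le LB(G),\qquad 3\,(CLAP(G)-LB(G))\le LB(G)+m.$$

Both claims follow, since f(G, σ-*bal*) = CLAP(G) + m. □

In the language of [6], the total linear discrepancy of an interval order is at most 4/3 times the least length of its incomparability graph.

**Corollary 1:** *On interval graphs, one ordering computable in O(n + m) time is both a 3/2-approximation for the global break and a 4/3-approximation for the length. The time is O(n) if a model is given with its endpoints sorted.*

**Proof:** A model can be built in O(n + m) time [1]. Two scans of its endpoints give l and r, and a stable bucket sort gives σ-*bal*. □

### B. When consistency costs nothing

A *centred cricket* is a family of five intervals x, a, y, z, b such that:

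- x meets the other four;
- y meets z;
- a ≪ y ≪ b and a ≪ z ≪ b.

Its graph is the *cricket*, a triangle with two pendant edges at one vertex.

```
x  [-----------------------------]
a   [----]
y           [-------]
z               [-------]
b                          [----]
```

Figure 1: The centred cricket

**Theorem 3:** *Every interval model satisfies CLAP(G) − LB(G) ≤ Σₓ Bt(x). Moreover, the following are equivalent:*

1. *The model contains no centred cricket.*
2. *LB = LAP = CLAP on every subfamily of the model.*
3. *LAP = CLAP on every subfamily of the model.*

**Proof:** The inequality follows from (E3) and Theorem 1(c).

Suppose that two adjacent vertices y, z are buried in x. By Fact 3, the intervals x, a₁, y, z, b₁ form a centred cricket. So statement 1 makes Bt vanish in every subfamily, which gives statement 2. Statement 2 implies statement 3.

The centred cricket has one triangle and CV(x) = 2, while CV vanishes at its other vertices. Hence CLAP = 3. The ordering a, b, x, y, z has only two breaks. So statement 3 implies statement 1. □

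**Corollary 2:** *LAP is solvable in linear time, with LAP(G) = LB(G), whenever a model without a centred cricket is given. The same holds, without a given model, for interval graphs with no induced cricket and for threshold graphs.*

**Proof:** The first claim follows from Theorem 3 and Corollary 1. If G has no induced cricket, any model will do.

A threshold graph consists of a clique and an independent set z₁, z₂, …, in which the neighbours of each clique vertex x form an initial segment $z_1,\dots,z_{j(x)}$. This description is obtained by sorting the degrees. Represent $z_j$ by the point j and x by [0, j(x)], then enlarge the intervals slightly to make the endpoints distinct. Clique vertices have l = 0, so only the $z_j$ can be buried, and Bt vanishes. □

The cricket-free case includes all unit interval graphs, for which LB was shown to be tight in [7], and all caterpillars.

## VI. Worst-case instances

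For q, k ≥ 1, let G(q, k) consist of a path $x_0,x_1,\dots,x_{q+1}$ and disjoint cliques $Y_1,\dots,Y_q$ of size k, where $Y_i$ is completely joined to $x_i$. In its model, consecutive path intervals overlap, and the intervals of $Y_i$ lie inside $x_i$, between $x_{i-1}$ and $x_{i+1}$.

For 1 ≤ i ≤ q, the complement of the graph induced by $\Gamma(x_i)$ is $K_{1,k,1}$. This gives $V(x_i)=1$ and $CV(x_i)=k$. Both quantities vanish at all other vertices. Hence

$$LB=q\binom{k+1}3+q,\qquad CLAP=q\binom{k+1}3+qk.$$

**Theorem 4:** *Over interval models with LB(G) > 0:*

1. *the maximum of CLAP(G)/LAP(G) is 3/2;*
2. *the supremum of LAP(G)/LB(G) is 3/2;*
3. *the worst-case ratio of σ-bal for the length lies between 29/25 and 4/3.*

**Proof:** The upper bounds come from Theorem 2. The lower bounds come from Table 1, whose LAP column we now justify.

| Instance | m | LB | LAP | CLAP |
|---|---|---|---|---|
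| G(1, 2) | 5 | 2 | 2 | 3 |
| G(2, 3) | 15 | 10 | 10 | 14 |
| G(q, 2) | 4q + 1 | 2q | ≥ 3q − 2 | 3q |

Table 1: The instances used in Theorem 4

The model of G(1, 2) is the centred cricket, which was treated above.

In G(2, 3), the ordering Y₁, x₁, x₀, x₃, x₂, Y₂ has length 10 + 10 + 1 + 1 + 3 = 25 = LB + m. It is therefore optimal, while σ-*bal* has length 29.

Now take any ordering of G(q, 2). In (E1), assign to the index i the triangle $Y_i\cup\{x_i\}$, the one-sided forks with root $x_i$, and the broken anti-forks with root in $Y_i$. Each index receives at least two breaks.

Suppose that i receives exactly two. Then $x_i$ is the root of a single one-sided fork. This forces $x_{i-1}$ and $x_{i+1}$ to lie on one side of $x_i$, say before it, and both vertices of $Y_i$ to lie after it.

Let y be the earlier vertex of $Y_i$. If a vertex outside $Y_i$ followed y, then y would break an edge of the connected graph $G-Y_i$. This edge cannot contain $x_i$, whose remaining neighbours precede it. It would thus be a broken anti-fork with root y, giving i a third break.

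So $Y_i$ occupies the last two positions or, symmetrically, the first two. This happens for at most two indices, and hence LAP ≥ 3q − 2. □

**Remarks:**

1. The loss does not vanish on dense graphs. Replace each interval of G(1, 3) by N nearly equal copies. Then Tr = 13N³ + O(N²) and CLAP = Tr + 3N³. Placing the copies of x₂ between those of x₀ and those of Y₁ gives another model of the same graph, with CLAP = Tr + N³. So the first model has ratio at least 8/7 − o(1), for both objectives.
2. No constant bound on LAP/LB holds for chordal graphs, or even for trees. Join three paths of k vertices each, by one end, to a new vertex. Then LB = 1. In any ordering, the path from the first vertex to the last misses a whole leg, and each vertex of that leg breaks one of its edges. So LAP ≥ k.

## VII. Conclusion

On interval graphs and for the global break, the Max Cut bound and the best consistent ordering both have worst-case ratio exactly 3/2 to the optimum. Both are exact when the model has no centred cricket. For the length, we have not determined the exact ratio of σ-*bal*, which lies between 29/25 and 4/3. It would also be interesting to know whether CLAP ≤ (3/2) LAP holds for all posets. A proof would need another lower bound, since the 4-cycle, which is an incomparability graph, has LB = 0 and LAP = 2.
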